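# On the Decidability and Complexity of Multi-Step Safe Learning in Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe learner may run an experiment only if every model consistent with its data keeps the system in a safety region for $T$ steps. For linear systems and $T=1$, a known algorithm either identifies the dynamics or certifies that no safe learner can. Whether such an algorithm exists for longer horizons, and at what cost, has remained open. We settle this by computing the equilibrium between the feasible zone and the uncertain model. For $T=\infty$, the safety of a single experiment is undecidable. Nevertheless, an exact learner exists whenever the origin is interior to the safety polytope, because the equilibrium depends only on the span of the zone. We compute this span through a Kreiss-type theorem for systems with control inputs. If the origin may lie on the boundary, safe learnability is undecidable. For finite $T$, an exact learner always exists. The problem is coNP-hard from $T=2$ for polytopic priors and from $T=3$ for ellipsoidal priors. For autonomous systems with norm-ball priors, it is solvable to any tolerance in polynomial time for every fixed $T$.

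## I. Introduction

Learning a dynamical system requires experiments, and an experiment on a poorly known system can drive it into dangerous states. Each safe experiment rules out some models, which may make further experiments safe. This process either identifies the system or stalls. When it stalls, one would like to know whether a different learner could have continued.

One line of work gives sufficient conditions for safety. Examples include Lyapunov certificates [4], robust controller synthesis [5], conservative policy priors [6], and invariant sets learned from data [7]. The failure of a sufficient condition does not show that safe learning is impossible.

A second line seeks exact answers. Ahmadi, Chaudhry, Sindhwani and Tu [1], [2] formulated $T$-step safe learning and studied three horizons for linear systems. For $T=1$ and a polyhedral prior, their algorithm uses linear programs to learn the system or certify impossibility. For $T=2$ and an ellipsoidal prior, they represent the safe initial states by a semidefinite program. For $T=\infty$, they give inner approximations of this set. Their identification guarantees for the last two horizons concern generic instances. Two questions remain. Can one learn or certify impossibility at every horizon? Which horizons and priors admit efficient algorithms?

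Results in verification suggest that the infinite horizon is difficult. Even for a known matrix, checking an infinite trajectory against a linear constraint is the Positivity problem, whose decidability is a long-standing question [8], [9]. Undecidability is known when the matrix switches over time [10] and for repeated visits to a target [11]. Neither result concerns the safety of one trajectory under a fixed unknown matrix. Related NP-hardness results are known for the stability and the powers of interval matrices [12], [13].

Our starting point is an idea of Yang, Zheng and Li [3], developed for Lipschitz environments. They describe the limit of safe exploration as an equilibrium, reached by alternately enlarging a feasible zone and refining an uncertain model. In a linear system, the refined model depends on the zone only through its linear span. The alternation therefore reaches the same model if the zone is replaced by any safe subset with the same span. Such a subset can be computable even when safety itself is undecidable. Our contributions are as follows.

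1. We give an exact learner for $T=\infty$ when the origin is interior to the safety region. It allows control inputs and any bounded semialgebraic prior, including priors with unstable or unstabilizable models. We also give an exact learner for every finite horizon.
2. We prove that infinite-horizon safety of a given initial state is undecidable. Without the interior condition, safe learnability is undecidable too, even in a fixed dimension and when every model is a contraction.
3. We show that the convex formulations of [1], [2] have no efficient counterpart one step further unless P = NP. For norm-ball priors, we give a polynomial-time algorithm at every fixed horizon.

## II. Preliminaries

### A. Problem description

Consider the system
$$x_{t+1}=A_\star x_t+B_\star u_t=\Theta_\star\xi_t,\qquad \xi_t=(x_t,u_t)\in\mathbb R^{d},\quad d=n+m .$$
The unknown matrix $\Theta_\star=[A_\star\ B_\star]$ lies in a known bounded semialgebraic set $U$, the *prior*. The *safety region* is a bounded polyhedron $S\subset\mathbb R^d$. Both have rational descriptions. The horizon is $T\in\{1,2,\dots,\infty\}$.

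We write $\|\cdot\|$ for the maximum norm and its induced operator norm. The *peak* of a trajectory is $\sup_t\|\xi_t\|$.

**Definition II.1 (Safe experiment).** An experiment consists of an initial state and a deterministic causal policy. It reveals the transitions $(\xi_t,x_{t+1})$ for $t<T$. It is *safe for* $M\subseteq U$ if, under every $\Theta\in M$, it satisfies $\xi_t\in S$ for all integers $0\le t\le T$.

When $m=0$, an experiment is just an initial state, and this is the setting of [1], [2]. When $T=\infty$, our learners read a finite prefix of each trajectory, but the whole trajectory must be safe.

### B. Uncertain model and feasible zone

The following maps adapt the two objects of [3] to linear systems.

**Definition II.2 (Model and zone).** The *uncertain model* of $Z\subseteq\mathbb R^d$ is
$$\mathsf M(Z)=\{\Theta\in U:\ \Theta\xi=\Theta_\star\xi\ \text{ for all }\xi\in Z\}.$$
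The *feasible zone* $\mathsf Z(M)$ consists of the pairs $\xi_t$, $t<T$, visited on the true system by experiments that are safe for $M$.

Both maps reverse inclusions, and $\mathsf M(Z)=\mathsf M(\operatorname{span}Z)$.

**Definition II.3 (Safe learnability).** For experiments $e_1,\dots,e_k$, let $D_j$ be the set of pairs visited at times $t<T$ by the first $j$ of them. They form a *safe schedule* if each $e_j$ is safe for $\mathsf M(D_{j-1})$. The instance is *safely learnable* if some safe schedule has $\mathsf M(D_k)=\{\Theta_\star\}$.

An *exact learner* is an algorithm that receives $(S,U,T)$, runs a safe schedule, and halts. It outputs $\Theta_\star$ if the instance is safely learnable, and reports impossibility otherwise. In statements about computation, $\Theta_\star$ has real algebraic entries and observations are exact. Our hardness results hold already for rational $\Theta_\star$.

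### C. Known results

We use the following published facts.

- **(F1) Quantifier elimination** [18]. First-order sentences over the reals with algebraic coefficients are decidable. An algebraic point can be computed in any nonempty set defined by such a formula.
- **(F2) Spijker's lemma** [16]. If $f$ is a ratio of polynomials of degree at most $n$ with no pole on a circle $C$, then $\int_C|f'(z)|\,|dz|\le2\pi n\max_C|f|$.
- **(F3) Peak gain** [17]. The impulse response $h$ of a stable, scalar, discrete-time linear system of state dimension at most $n$ satisfies $\sum_t|h_t|\le(2n+1)g$, where $g$ is the system's $\ell_2$ gain.
- **(F4) Hilbert's tenth problem** [19]. There are $k,\nu\ge1$ for which no algorithm decides whether an integer polynomial in $k$ variables of degree at most $\nu$ has a zero in $\mathbb N^k$.
- **(F5) Few quadratic constraints** [24], building on [25]. Consider maximizing a quadratic function under a fixed number of quadratic inequalities, one of them strictly convex, with rational data. If the problem is feasible, one can compute a point that violates each constraint by at most $\epsilon$ and has value at least the optimum minus $\epsilon$. The time is polynomial in the input size and $\log(1/\epsilon)$.

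## III. Equilibrium of Safe Learning

### A. Characterization of learnability

**Definition III.1 (Equilibrium).** A pair $(Z,M)$ is an *equilibrium* if $Z=\mathsf Z(M)$ and $M=\mathsf M(Z)$. A subspace $W\subseteq\mathbb R^d$ is *saturated* if $\mathsf Z(\mathsf M(W))\subseteq W$.

> **Algorithm 1: Subspace alternation**
>
> 1. Set $W=\{0\}$.
> 2. While $W$ is not saturated, run an experiment that is safe for $\mathsf M(W)$ and visits a pair outside $W$ before time $T$. Read a prefix that includes this transition, and enlarge $W$ by the span of the pairs read.
> 3. If $\mathsf M(W)$ is a singleton, output its element. Otherwise report impossibility.

**Theorem III.1 (Optimality of the equilibrium).** Algorithm 1 stops after at most $d$ experiments at the smallest saturated subspace $W_\infty$. The sets $M_\infty=\mathsf M(W_\infty)$ and $Z_\infty=\mathsf Z(M_\infty)$ form an equilibrium. The instance is safely learnable if and only if $M_\infty=\{\Theta_\star\}$.

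*Proof.* First, the data of any safe schedule lie in any saturated subspace $W$. Indeed, if $D_{j-1}\subseteq W$, then $\mathsf M(W)\subseteq\mathsf M(D_{j-1})$. Hence $e_j$ is safe for $\mathsf M(W)$, and $D_j\subseteq W$.

Each pass of Algorithm 1 increases $\dim W$, so it stops within $d$ passes at a saturated subspace $W_\infty$. Its experiments form a safe schedule, so $W_\infty$ lies in every saturated subspace.

These experiments are also safe for $M_\infty$. Thus the pairs read lie in $Z_\infty\subseteq W_\infty$, which gives $\operatorname{span}Z_\infty=W_\infty$ and $\mathsf M(Z_\infty)=M_\infty$.

Finally, every safe schedule has $D_k\subseteq W_\infty$ and hence $\mathsf M(D_k)\supseteq M_\infty$. The schedule of Algorithm 1 attains equality. ∎

This elementary argument extends the one for $T=1$ in [1], [2]. It reduces exact learning to the problem of implementing Step 2.

### B. Finding the equilibrium for finite horizons

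**Theorem III.2 (Finite-horizon exact learner).** For every finite $T$, there is an exact learner using at most $d$ experiments.

*Proof.* Let $M=\mathsf M(W)$. Define $\Omega_T(\xi_0,\dots,\xi_T)$ to mean that all these pairs lie in $S$. For $t<T$, define $\Omega_t(\xi_0,\dots,\xi_t)$ as
$$\forall\Theta\in M:\ \big(\Theta\xi_s=x_{s+1}\text{ for all }s<t\big)\ \Rightarrow\ \exists u\ \ \Omega_{t+1}\big(\xi_0,\dots,\xi_t,(\Theta\xi_t,u)\big).$$
Consider a history consistent with some model in $M$. By backward induction, it satisfies $\Omega_t$ exactly when some policy completes it safely under all consistent models.

All models in $M$ generate the same history up to and including the first pair outside $W$. Therefore $W$ is unsaturated exactly when, for some $t<T$, there is a history satisfying
$$\Omega_t,\qquad \xi_t\notin W,\qquad \xi_s\in W\ \text{ and }\ x_{s+1}=\Theta_\star\xi_s\quad(s<t).$$
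This first-order condition uses $\Theta_\star$ only on $W$, where it is known. By (F1), the learner can decide it and compute such a history. It plays that history, and then chooses each input so as to preserve $\Omega$. The test in Step 3 is also first-order. ∎

## IV. Infinite-Horizon Safe Learning

### A. Undecidability of safety

For $T=\infty$, safety quantifies over an integer time. We show that this one integer, together with real uncertain parameters, can encode a Diophantine equation. Enforcing integrality through sines is due to Richardson [20], and the removal of $\pi$ from such encodings is due to Laczkovich [21].

**Lemma IV.1 (Diophantine encoding).** From a nonzero integer polynomial $P$ in $k$ variables of degree at most $\nu$, one can compute a rational box $\mathcal B$, rational vectors $c,v$, and a matrix $C(\theta)$ affine in $\theta$ with rational coefficients, such that
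$$P\text{ has a zero in }\mathbb N^k\iff c^\top C(\theta)^tv>0\ \text{ for some }\theta\in\mathcal B,\ t\in\mathbb N .$$
The dimensions depend only on $k$ and $\nu$.

*Proof.* Let $\theta=(\theta_0,\dots,\theta_k,\omega)$ range over $\mathcal B=[0,1]^{k+1}\times[3,4]$. For $t\ge1$ and $0\le j\le k$, put $a_j=t\theta_j$ and $\sigma_j=\operatorname{Im}(1+i\omega\theta_j)^t$. Write $a=(a_1,\dots,a_k)$ and
$$N=1+\sum_{j=1}^ka_j,\qquad E=(a_0-1)^2+\sum_{j=0}^k(\theta_j^2+\sigma_j^2).$$
Let $|P|$ be the sum of the absolute values of the coefficients, and let $\kappa=100\nu|P|$. Define
$$\Phi(\theta,t)=t\,\big(1-4P(a)^2-\kappa^2N^{2\nu}E\big).$$

First, suppose that $P(b)=0$ with $b\in\mathbb N^k$. Take $\omega=\pi$, $\theta_0=1/t$ and $\theta_j=b_j/t$. Then $a=b$, and $E\to0$ as $t\to\infty$. Thus $\Phi>0$ for large $t$.

Next, suppose that $\Phi(\theta,t)>0$. Then $|P(a)|<1/2$ and $\epsilon:=\sqrt E<1/(\kappa N^\nu)\le1$. We have
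$$|\sin(t\arctan\omega\theta_j)|\le|\sigma_j|\le\epsilon,\qquad |t\arctan\omega\theta_j-\omega a_j|\le t(\omega\theta_j)^3/3\le22a_j\epsilon .$$
Hence $|\sin\omega a_j|\le(1+22a_j)\epsilon$. For $j=0$, the bound $|a_0-1|\le\epsilon$ gives $|\sin\omega|\le49\epsilon$, and so $|\omega-\pi|\le77\epsilon$. For $j\ge1$, it follows that
$$\operatorname{dist}(a_j,\mathbb Z)\le\tfrac12|\sin\pi a_j|\le\tfrac12(1+99a_j)\epsilon\le50N\epsilon .$$
Let $b\in\mathbb N^k$ be a nearest integer vector to $a$. Both vectors lie in $[0,N]^k$, where $\|\nabla P\|_1\le\nu|P|N^{\nu-1}$. Thus $|P(a)-P(b)|<1/2$. The integer $P(b)$ has modulus less than one, so it is zero.

It remains to realize $\Phi$ by matrix powers. Consider the functions equal to $c^\top R(\theta)^tv$ for all $t\ge1$, where $c,v$ are rational and $R$ has rational polynomial entries. Direct sums and Kronecker products show that they form a $\mathbb Q$-algebra. The matrices
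$$\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad\begin{pmatrix}0&g(\theta)\\0&1\end{pmatrix},\qquad\begin{pmatrix}1&-\omega\theta_j\\\omega\theta_j&1\end{pmatrix}$$
show that it contains $t$, every rational polynomial $g(\theta)$, and every $\sigma_j$. It therefore contains $\Phi$. Realizing the leading factor $t$ by the first matrix ensures that $c^\top v=0$.

Finally, write $R(\theta)=\sum_\alpha\theta^\alpha R_\alpha$. This is the product of the block row $[R_\alpha]_\alpha$, the block diagonal matrix $\operatorname{diag}(\theta^\alpha I)$, and a block column of identities. The middle factor is a product of affine diagonal matrices. Hence $R=F_\ell\cdots F_1$ with every $F_j$ affine in $\theta$.

Let $C(\theta)$ be the cyclic block matrix that maps block $j-1$ to block $j$ by $F_j$, with indices modulo $\ell$. Place $c$ and $v$ in block $0$. Then $c^\top C(\theta)^tv$ equals $\Phi(\theta,t/\ell)$ when $t$ is a positive multiple of $\ell$, and is zero otherwise. Including all monomials up to the relevant degrees makes the dimensions depend only on $k$ and $\nu$. ∎

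**Theorem IV.1 (Undecidability).** Let $T=\infty$ and $m=0$, and let $U$ be a polytope. Each of the following is undecidable in some fixed dimension.

1. Whether a given rational initial state is safe for $U$, even when $0\in\operatorname{int}S$.
2. Whether the instance is safely learnable, even when $0\in S$ and $\|A\|\le1/2$ for all $A\in U$.

In particular, there is no exact learner for the instances in 2).

*Proof.* Take $C,c,v$ from Lemma IV.1, with $k,\nu$ as in (F4).

For 1), choose a rational $\lambda>0$ with $\|\lambda C(\theta)\|\le1$ on $\mathcal B$. Let $U=\{\operatorname{diag}(1,\lambda C(\theta)):\theta\in\mathcal B\}$ and
$$S=\{(s,y):\ \|(s,y)\|\le1+\|v\|,\ \ s+c^\top y\le1\}.$$
The state $(1,v)$ is safe exactly when $P$ has no zero.

For 2), add a parameter $\beta\in[0,1]$ and put $\phi=(\theta,\beta)$. On states $x=(s,y,y',w,o)$, define
$$A(\phi)x=\lambda\Big(0,\ \ C(\theta)y+sv,\ \ C(\theta)y'+\beta sv,\ \ (\beta y-y',\,y'-\beta y),\ \ s\phi\Big).$$
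Here $\lambda>0$ is a rational number for which $\|A(\phi)\|\le1/2$ throughout. The map $\phi\mapsto A(\phi)$ is affine and injective, so its image $U$ is a polytope. Let
$$S=\{x:\ \|x\|\le1,\ \ s\ge0,\ \ c^\top y\le0,\ \ w\le0\}.$$

If $x$ is safe for $U$, the constraint on $w$ at time one gives $\beta y=y'$ for all $\beta$. Hence $y=y'=0$. From such a state, for $t\ge1$,
$$y_t=\lambda^ts\,C(\theta)^{t-1}v,\qquad y_t'=\beta y_t,\qquad w_t=0 .$$

If $P$ has no zero, the state with $s=1$ and all other coordinates zero is safe. Its first transition reveals $\phi$ through $o_1=\lambda\phi$, so the instance is safely learnable.

If $P$ has a zero, every safe state also has $s=0$. Every model maps such a state to zero, so no safe experiment removes any model.

The answer is the same for every $A_\star\in U$. Simulating an exact learner on any rational $A_\star\in U$ would therefore contradict (F4). ∎

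Thus, no learner can rely on an exact test of infinite-horizon safety. We next construct a test that is accurate up to a scale factor, which is enough to determine a span.

### B. A Kreiss-type theorem with control inputs

The Kreiss matrix theorem [14]–[16] compares the powers of a matrix with its resolvent. We need a version for the smallest peak that any input sequence can achieve.

**Definition IV.1 (Peak certificate).** A *certificate of size $c$* for $(\Theta,x)$ consists of a vector $p$ of $d$ real polynomials and a real polynomial $q$, all of degree at most $n$, such that $q(0)=1$ and
$$[I\ \ 0]\,p(z)-q(z)x=z\,\Theta p(z)\quad\text{identically in }z,\tag{1}$$
$$(1-|z|)\,\|p(z)\|\le c\,|q(z)|\quad\text{for all complex }|z|<1.\tag{2}$$

The existence of a certificate is a first-order condition on $(\Theta,x,c)$. Put $K=1+dm(2n+1)^2$.

**Theorem IV.2 (Certificates and peaks).** For every $\Theta$ and $x$, the following hold.

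1. If $(p,q)$ is a certificate of size $c$, the Taylor coefficients of $p/q$ form a trajectory from $x$ with peak at most $6nc$.
2. If some trajectory from $x$ has peak at most $c$, there is a certificate of size $Kc$.

*Proof.* For 1), we follow the contour argument of [15], [16]. By (2), each coordinate $f=\sum_tf_tz^t$ of $p/q$ is analytic in the unit disc, with $|f(z)|\le c/(1-|z|)$. Identity (1) says that the coefficients form a trajectory from $x$. Clearly $|f_0|\le c$. For $t\ge1$, integrate over $|z|=t/(t+1)$ and apply (F2):
$$t|f_t|=\Big|\frac1{2\pi i}\oint f'(z)z^{-t}\,dz\Big|\le(1+1/t)^t\,n\,c\,(t+1).$$
Hence $|f_t|\le2enc\le6nc$.

For 2), let $\xi$ be the given trajectory and fix $\gamma\in(0,1)$. Then $\xi^\gamma=(\gamma^t\xi_t)_{t\ge0}$ is a square-summable trajectory of $\gamma\Theta$ from $x$.

Let $\mathcal H$ be the Hilbert space of all square-summable trajectories of $\gamma\Theta$. Let $\mathcal L\subseteq\mathcal H$ consist of those with initial state zero, and let $\Pi$ be the orthogonal projection onto $\mathcal L$. Put
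$$\eta^\gamma=\xi^\gamma-\Pi\xi^\gamma .$$
This is a trajectory from $x$ in $\mathcal N=\mathcal H\cap\mathcal L^\perp$.

*First, $\eta^\gamma$ satisfies a recurrence of order $n$.* An element of $\mathcal N$ is determined by its initial state, so $\dim\mathcal N\le n$. The left shift preserves $\mathcal H$. Its adjoint on $\ell_2$, which prepends a zero, preserves $\mathcal L$. Hence the left shift restricts to a contraction of $\mathcal N$. By the Cayley–Hamilton theorem,
$$\sum_{j=0}^nq_j^\gamma\,\eta^\gamma_{t+n-j}=0\quad(t\ge0),\qquad q_0^\gamma=1,\quad|q_j^\gamma|\le2^n.\tag{3}$$
The coefficient bound holds because all characteristic roots lie in the closed unit disc.

*Next, $\eta^\gamma$ has peak at most $Kc$.* If $m=0$, then $\Pi=0$ and this is clear. Otherwise, the states of trajectories in $\mathcal L$ lie in the reachable subspace, on which $(\gamma A,\gamma B)$ is controllable. On that subspace, take the stabilizing Riccati solution $Q$ and the optimal gain $F$ for the cost $\sum_t\|\xi_t\|_2^2$. Write
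$$u_t=Fx_t+(I+\gamma^2B^\top QB)^{-1/2}v_t .$$
The usual completion of squares gives
$$\|\xi_t\|_2^2=x_t^\top Qx_t-x_{t+1}^\top Qx_{t+1}+\|v_t\|_2^2$$
along any trajectory in that subspace. Summing over $t$ shows that the map $G$ from $v$ to the trajectory with initial state zero is an isometry of $\ell_2(\mathbb N;\mathbb R^m)$ onto $\mathcal L$. Therefore $\Pi=GG^*$.

Each scalar entry of $G$ is a stable system with state dimension at most $n$ and $\ell_2$ gain at most one. By (F3), $G$ increases peaks by a factor of at most $m(2n+1)$, and $G^*$ by at most $d(2n+1)$. This proves the bound.

Finally, let $\gamma\to1$ along a subsequence on which all $q_j^\gamma$ and all $\eta_t^\gamma$ converge. The limit $\eta$ is a trajectory of $\Theta$ from $x$. It has peak at most $Kc$ and satisfies (3) with the limiting coefficients $q_j$. Put
$$q(z)=\sum_{j=0}^nq_jz^j,\qquad p(z)=q(z)\sum_{t\ge0}\eta_tz^t .$$
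The recurrence makes $p$ a polynomial of degree less than $n$. The dynamics give (1), and the peak bound gives (2) with size $Kc$. ∎

The constants depend only on the dimensions. The theorem therefore applies uniformly over an uncertain model, however close its members come to losing stability or controllability.

### C. Finding the equilibrium

A certificate supplies a safe input sequence for each model separately, whereas an experiment needs one policy for all of them. The next lemma lets the learner observe the system before committing to a sequence. Fix a rational $\Lambda\ge1$ with $\|\Theta\|\le\Lambda$ on $U$, and put
$$\Gamma=(1+\Lambda^{n+1})^n\Lambda^{n(n+1)} .$$

**Lemma IV.2 (Reversible probe).** For every $\Theta\in U$ and $j\le m$, there is a trajectory $\zeta^j$ from the zero state with peak at most $\Gamma$, with $u_0$ the $j$th basis vector, and with $u_1=\dots=u_n=0$. Its later inputs are computable from $x_1,\dots,x_{n+1}$.

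*Proof.* Let $b=Bu_0$. The observed states are $b,Ab,\dots,A^nb$. They determine the monic polynomial $\mu$ of least degree with $\mu(A)b=0$. Its roots are eigenvalues of $A$, so they have modulus at most $\Lambda$. Taking the roots with multiplicity, define the real polynomial
$$g(z)=\prod_{\mu(\lambda)=0}(z^{n+1}-\lambda^{n+1})=\sum_{t=0}^Ng_tz^{N-t},\qquad N\le n(n+1),$$
and set $g_t=0$ for $t>N$. Then $g_0=1$, $g_1=\dots=g_n=0$, and $|g_t|\le(1+\Lambda^{n+1})^n$.

Apply $u_t=g_tu_0$. Since $\mu$ divides $g$, we have $x_{N+1}=g(A)b=0$, and the trajectory vanishes afterwards. Up to time $N$, the inequality $\|\xi_{t+1}\|\le\max\{\Lambda\|\xi_t\|,|g_{t+1}|\}$ gives the peak bound. ∎

**Theorem IV.3 (Infinite-horizon exact learner).** Let $T=\infty$ and $0\in\operatorname{int}S$. There is an exact learner that runs at most $n+m$ experiments and reads at most $n+1$ transitions from each. Moreover, $W_\infty$ does not depend on $S$.

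*Proof.* Compute $r,R>0$ with $[-r,r]^d\subseteq S\subseteq[-R,R]^d$. We implement Algorithm 1.

First, run the $m$ probes of Lemma IV.2, scaled by $r/\Gamma$. They are safe for $U$. Their first $n+1$ pairs together span $W=V\times\mathbb R^m$, where $V$ is the reachable subspace of $\Theta_\star$. From now on, $W$ keeps this product form, with $V$ invariant under $A_\star$ and containing the range of $B_\star$.

With $M=\mathsf M(W)$, use (F1) to decide the sentence
$$\exists x\notin V\ \ \forall\Theta\in M:\quad(\Theta,x)\text{ has a certificate of size }1.\tag{4}$$

Suppose that (4) is false, and let $x_0$ be the initial state of an experiment safe for $M$. Every $\Theta\in M$ has a trajectory from $x_0$ with peak at most $R$. By Theorem IV.2, $(\Theta,x_0/(KR))$ has a certificate of size one. Hence $x_0\in V$, and the true trajectory stays in $W$. Thus $W$ is saturated, and the learner proceeds to Step 3, which (F1) decides.

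Suppose instead that (4) is true, and compute a witness $x$. Put
$$\epsilon=\frac{r}{6n(1+nm\Gamma)} .$$
Start at $\epsilon x$ and apply zero input at times $0,\dots,n-1$. Whichever $\Theta=[A\ B]\in M$ is acting, the observations determine $A$ on
$$V'=V+\operatorname{span}\{x,Ax,\dots,A^{n-1}x\}.$$
This subspace is invariant under $A$ and contains the range of $B$. All models in $M$ consistent with the observations therefore have the same trajectories from $x$, and the same probes $\zeta^j$.

Choose one consistent model and a certificate of size one for it. Theorem IV.2 gives a trajectory $\eta$ from $x$ with peak at most $6n$. Let $\bar u_s$ be its inputs, and define
$$\eta'=\eta-\sum_{s=0}^{n-1}\sum_{j=1}^m(\bar u_s)_j\,\zeta^{j,s},$$
where $\zeta^{j,s}$ is $\zeta^j$ delayed by $s$ steps. Then $\eta'$ is a trajectory from $x$ with peak at most $6n(1+nm\Gamma)$, and its first $n$ inputs vanish. So $\epsilon\eta'$ agrees with the experiment so far. Continuing with its inputs keeps every pair in $[-r,r]^d$.

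This experiment is safe for $M$, and it replaces $V$ by the strictly larger subspace $V'$. There are at most $n$ such experiments, and Theorem III.1 gives exactness. The region $S$ enters the procedure only through the scale $r$, so it does not affect the subspaces. ∎

Theorems IV.1 and IV.3 separate two tasks. When the origin is interior, no algorithm can recognize all safe experiments, yet one algorithm obtains all the information that safe experiments can provide.

## V. Computational Complexity

Throughout this section, $m=0$.

### A. Polytopic and ellipsoidal priors

**Theorem V.1 (Hardness).** Deciding safe learnability is coNP-hard in each of the following cases.

1. $T\ge2$ is fixed and finite, and $U$ is a full-dimensional polytope.
2. $T\ge3$ is fixed and finite, and $U$ is a full-dimensional ellipsoid.
3. $T=\infty$, $U$ is a polytope, and $S=[-1,1]^n$.

In cases 1) and 2), it is already hard to distinguish instances in which a given state is safe with inverse-polynomial slack from instances in which no state is safe.

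*Proof.* Take a graph with edge set $\mathcal E$. For 1), use
$$f(\theta)=\tfrac14\sum_{ij\in\mathcal E}(\theta_i-\theta_j)^2$$
on the unit ball of the maximum norm. Its maximum is the size of a maximum cut.

For 2), use Nesterov's cubic form [23], $f(\theta)=\sum_{ij\in\mathcal E}b_{ij}a_ia_j$, with $\theta=(a,b)$ in the Euclidean unit ball. The Motzkin–Straus theorem [22] states that the maximum of $\sum_{ij\in\mathcal E}w_iw_j$ over the probability simplex is $(1-1/\omega)/2$, where $\omega$ is the clique number. Together with Cauchy–Schwarz, it gives $\max f=\sqrt{(2/27)(1-1/\omega)}$.

In both cases, we obtain rationals $\gamma\ge g$, with $g\le1$ inverse-polynomial, for which it is NP-hard to distinguish $\max f\ge\gamma+g$ from $\max f\le\gamma-g$.

We first realize $f$ by a matrix $C(\theta)$ linear in $\theta$. For $f=\theta^\top Q\theta$, use
$$(y^0,y^1,y^2)\mapsto(0,\ y^0\theta,\ \theta^\top Qy^1).$$
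For $f=\sum f_{ijl}\theta_i\theta_j\theta_l$, use
$$(y^0,y^1,y^2,y^3)\mapsto\Big(0,\ y^0\theta,\ \big(\textstyle\sum_{i,j}f_{ijl}\,y^1_i\theta_j\big)_l,\ \theta^\top y^2\Big).$$
Let $v$ and $c$ be the first and last basis vectors. Then $c^\top C(\theta)^tv$ equals $f(\theta)$ at $t=\deg f$ and is zero otherwise.

Next, we attach a delay line that checks the initial state at time $T$:
$$A(\theta)(s,y,z_1,\dots,z_T)=(s,\ C(\theta)y,\ y-sv,\ z_1,\dots,z_{T-1}).$$
Choose a polynomially bounded integer $\Lambda$ with $\|A(\theta)\|\le\Lambda-1$ for $\|\theta\|\le1$. Put $\epsilon=g/(4\Lambda^T)$ and $\delta=\epsilon/(2nT\Lambda^T)$, and let
$$S=\{x:\ |s-1|\le\epsilon,\ \ \|z_T\|\le\epsilon,\ \ c^\top y\le\gamma,\ \ \|x\|\le\Lambda^T+1\}.$$

The coordinates of $\theta$ appear as entries of $A(\theta)$. For any matrix $A$, let $\theta(A)$ denote those entries and put $\Delta(A)=A-A(\theta(A))$. The priors in the two cases are
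$$\{A:\ \|\theta(A)\|\le1,\ \max_{i,j}|\Delta(A)_{ij}|\le\delta\},\qquad\{A:\ \|\theta(A)\|_2^2+\delta^{-2}\|\Delta(A)\|_F^2\le1\}.$$
They are a full-dimensional polytope and a full-dimensional ellipsoid. Each member satisfies $\|A\|\le\Lambda$ and $\|A^t-A(\theta(A))^t\|\le\epsilon/2$ for $t\le T$.

Suppose that $\max f\le\gamma-g$, and let $x^\circ=(1,v,0,\dots,0)$. Under $A(\theta)$, its trajectory has $s=1$, $z_T=0$ and $c^\top y\le\gamma-g$ up to time $T$. So $x^\circ$ is safe for $U$ with slack $\epsilon/2$. A neighborhood of $x^\circ$ is then safe. It contains a basis, so the instance is safely learnable.

Suppose that $\max f\ge\gamma+g$, and consider $A(\theta)$ at a maximizer. The constraints at times $0$ and $T$ force any safe initial state to satisfy $\|y-v\|\le2\epsilon$. At time $t=\deg f\le T$, this gives
$$c^\top y_t\ge\gamma+g-2\epsilon\Lambda^T>\gamma .$$
Hence no state is safe, and the instance is not safely learnable.

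For 3), let the graph have $k$ vertices, and ask whether it has a cut of size at least $\kappa\ge1$. Let $Q$ be the positive definite matrix of the form $\frac14\sum_{ij\in\mathcal E}(\theta_i-\theta_j)^2+\|\theta\|_2^2$, divided by $\kappa+k-\frac12$. For $\theta\in[-1,1]^k$, define
$$A(\theta)(s,y)=(\theta^\top Qy,\ s\theta).$$
Then $A(\theta)^3=(\theta^\top Q\theta)A(\theta)$.

If there is no such cut, then $0\le\theta^\top Q\theta\le1$ throughout. The powers are uniformly bounded, so a neighborhood of the origin is safe and the instance is safely learnable. Otherwise, $\theta^\top Q\theta>1$ on a nonempty open set. A safe state satisfies $A(\theta)x=0$ on that set, which forces $x=0$. Nothing can then be learned. ∎

The tractable horizons found in [1], [2] are therefore the largest possible for their classes of priors, unless P = NP.

### B. Norm-ball priors

Now let $U=\{A_0+\Delta:\|\Delta\|_\bullet\le\rho\}$, where $\rho>0$ and $\|\cdot\|_\bullet$ is the spectral or the Frobenius norm. The spectral ball is the linear counterpart of the Lipschitz prior in [3]. For both norms, whether a list of transitions is consistent with the prior depends only on two Gram matrices. This principle goes back to Douglas [26] and is used for performance estimation in [27].

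**Lemma V.1 (Worst-case model).** Fix $t\ge1$. Given rational $x,h$ and $\eta\in(0,1)$, one can compute a rational $A\in U$ with
$$h^\top A^tx\ge\max_{A'\in U}h^\top A'^{\,t}x-\eta$$
in time polynomial in the input size and $\log(1/\eta)$.

*Proof.* Take a variable $Y=[y_0\cdots y_{t-1}]\in\mathbb R^{n\times t}$. Put $x_0=x$, $x_{s+1}=A_0x_s+y_s$ and $X=[x_0\cdots x_{t-1}]$, all affine in $Y$. With further $t\times t$ variables $D,E,N$, maximize $h^\top x_t$ subject to
$$X^\top X=E^\top E,\qquad N=DE,\qquad Y^\top Y=N^\top N,\qquad\|D\|_\bullet\le\rho.\tag{5}$$
For the spectral norm, write the last constraint as $D^\top D+J^\top J=\rho^2I$, with one more $t\times t$ variable $J$. There are $O(t^2)$ quadratic constraints in total.

First, every $A_0+\Delta\in U$ gives a feasible point with the same value. Take $y_s=\Delta x_s$, the polar decompositions $X=Q_1E$ and $Y=Q_2N$, and $D=Q_2^\top\Delta Q_1$. These points lie in a computable Euclidean ball whose radius has polynomial bit length. We add that ball as the strictly convex constraint required by (F5).

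For a rational $\tau\in(0,1)$, (F5) with tolerance $\tau/t$ gives a rational point with value at least the optimum minus $\tau$, such that
$$E^\top E\preceq X^\top X+\tau I,\qquad Y^\top Y\preceq N^\top N+\tau I,$$
$$\|N-DE\|_2\le\tau,\qquad\|D\|_\bullet^2\le\rho^2+\tau .$$

Next, we recover a matrix. Suppose that $F^\top F\preceq\Sigma:=H^\top H+\tau I$, and put $C=F\Sigma^{-1}H^\top$. Both $F\Sigma^{-1/2}$ and $\Sigma^{-1/2}H^\top$ are contractions. Hence
$$\|C\|_2\le1,\qquad\|F-CH\|_2=\|\tau F\Sigma^{-1}\|_2\le\sqrt\tau .$$
Applying this twice gives rational contractions $C_1,C_2$ with $\|E-C_1X\|_2\le\sqrt\tau$ and $\|Y-C_2N\|_2\le\sqrt\tau$. Set
$$\Delta=\frac{C_2DC_1}{1+\tau/\rho^2}.$$
Then $\|\Delta\|_\bullet\le\rho$. Also $\|\Delta X-Y\|_2\le K_1\sqrt\tau$, where $K_1$ is computable, independent of $\tau$, and of polynomial bit length.

The errors $e_s=(A_0+\Delta)^sx-x_s$ satisfy $e_0=0$ and $e_{s+1}=(A_0+\Delta)e_s+\Delta x_s-y_s$. Hence $|h^\top e_t|\le K_2\sqrt\tau$ for a constant $K_2$ of the same kind. It suffices to choose $\tau$ with $\tau+K_2\sqrt\tau\le\eta$. ∎

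**Theorem V.2 (Polynomial-time learning).** Fix a finite $T$, and let $S=\{x:h_i^\top x\le b_i\text{ for all }i\}$. Given a rational $\epsilon\in(0,1)$, an algorithm running in time polynomial in the input size and $\log(1/\epsilon)$ does one of the following.

1. It outputs $n$ linearly independent states that are safe for $U$. Their experiments identify $A_\star$.
2. It correctly reports that no state is safe for $U$ once every $b_i$ is lowered by $\epsilon$. Safe learning is then impossible in the tightened region.

*Proof.* Let $X_\alpha$ be the convex set of states satisfying $h_i^\top A^tx\le b_i-\alpha$ for all $i$, all $t\le T$ and all $A\in U$. Compute $H\ge1$ bounding all $\|h_i^\top A^t\|_2$. If $X_\epsilon$ is nonempty, then $X_{3\epsilon/4}$ contains a Euclidean ball of radius $\epsilon/(4H)$.

Run the ellipsoid method [28] on $X_{3\epsilon/4}\subseteq S$. At a query point $x$, apply Lemma V.1 with $\eta=\epsilon/4$ for each $i$ and $1\le t\le T$, and evaluate the case $t=0$ directly. If some resulting value satisfies $h_i^\top A^tx>b_i-\epsilon/2$, the corresponding inequality separates $x$ from $X_{3\epsilon/4}$. If its normal is zero, that set is empty and we report 2). If no value exceeds its threshold, then $x\in X_{\epsilon/4}$ and we accept it.

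After polynomially many steps, either a point is accepted or the remaining volume is smaller than that of the ball above. In the latter case, $X_\epsilon$ is empty. In the former, $x$ and its $n$ translates by $\epsilon/(4H)$ along the coordinate axes are safe. They span $\mathbb R^n$, so they contain a basis. ∎

By Theorem V.1, this same approximate task is intractable for general ellipsoids at $T=3$, unless P = NP.

## VI. Examples

Both examples have $T=\infty$, $m=0$ and $0\in\operatorname{int}S$.

### A. Cascade of modes

For $\theta\in[0,\frac12]^n$, let
$$A(\theta)=\operatorname{diag}(\theta_1,\ \theta_2+2\theta_1,\ \dots,\ \theta_n+2\theta_{n-1}).$$
Initially only the first coordinate may be excited, since every other mode could equal $3/2$. Once $\theta_1,\dots,\theta_k$ are known, coordinate $k+1$ may be excited exactly when $\theta_k\le1/4$, and all later coordinates remain unsafe. The system is therefore safely learnable exactly when $\theta_1,\dots,\theta_{n-1}\le1/4$. It then requires $n$ experiments, so the bound in Theorem IV.3 is attained.

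### B. Transient growth

For $\theta\in[-1,1]$, let
$$A(\theta)=\begin{pmatrix}1-\theta^2&\theta\\0&1-\theta^2\end{pmatrix}.$$
Every model has bounded powers. However, at $\theta=t^{-1/2}$ the upper right entry of $A(\theta)^t$ has order $\sqrt t$. The second coordinate therefore cannot be excited initially. An experiment on the first coordinate reveals $\theta^2$. At most two models remain, so a small experiment on the second coordinate becomes safe and reveals the sign. Checking boundedness model by model would approve the second experiment too early. The common certificate size in (4) prevents this.

## VII. Discussion

### A. Exact observations

Our results concern the noise-free formulation of [1], [2]. It allows an arbitrarily small experiment to reveal the dynamics along a direction, which is why the span of the zone suffices. With noise, the size of the zone also matters, and our positive results make no claim about that setting.

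### B. Running time

The exact learners use quantifier elimination and are not efficient. Theorem V.1 rules out polynomial time in general unless P = NP. Theorem V.2 has a tolerance $\epsilon$, and the degree of its running time grows with $T$. We do not determine whether that growth is necessary.

## VIII. Conclusion

A linear system is safely learnable exactly when the alternation between feasible zone and uncertain model ends at a single model. This equilibrium is computable for every finite horizon. For the infinite horizon, its model remains computable when the origin is interior to the safety region, although the safety of individual experiments is undecidable. Without that condition, learnability itself is undecidable. For fixed horizons, hardness begins at two steps for polytopic priors and at three steps for ellipsoidal priors, while norm-ball priors remain tractable.
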